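# Creation of critical points in Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

As the variance of a one-dimensional Gaussian mixture grows, critical points may disappear but are never created. We show that in every fixed dimension $d\ge2$, for all large $n$, a mixture of $n$ Gaussians with equal weights and a common isotropic variance can go through at least $c_dn^d$ creations, where $c_d>0$. We also construct planar mixtures whose means are exponentially close to equally spaced points on a line, and which alternate linearly many times between having one critical point and having linearly many local maxima.

## 1 Introduction

Given distinct points $\mu_1,\dots,\mu_n\in\mathbb R^d$, we call

$$f(z,t)=\sum_{i=1}^n\exp\left(-\frac{|z-\mu_i|^2}{2t}\right)$$

the *Gaussian mixture with means* $\mu_1,\dots,\mu_n$. Thus the weights are always equal. The variance $t=\sigma^2$ plays the role of time, and critical points are taken with respect to $z$.

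Doan and Novikov [DN] show that for $d=1$ there are at most $2n-1$ critical points. They count the critical points for small variance, and then use the heat equation to see that no new ones appear. They also announce a small variance bound in higher dimensions. Our aim is to measure how badly the second half of the argument fails there.

Let $F(z,t)$ be a smooth function, and let $z_0$ be a critical point of $F(\cdot,t_0)$. Suppose that in some linear coordinates $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ the matrix $F_{yy}$ is invertible at this point. Near it, the equation $F_y=0$ defines $y=Y(x,t)$, and the critical points of $F$ correspond to those of the *reduced function* $\varphi(x,t)=F(x,Y(x,t),t)$. We call $(z_0,t_0)$ a *creation point* if

$$\varphi_x=\varphi_{xx}=0,\qquad \varphi_{xxx}\varphi_{xt}<0$$

there. Near $z_0$ there are then no critical points just before $t_0$, and two just after. This is the non-degenerate case of the notion used in [DN].

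**Lemma 1.** *A creation point persists under $C^3$-small perturbations of $F$.*

*Proof.* The map $(\varphi_x,\varphi_{xx})$ changes by a $C^1$-small amount, and its Jacobian at the creation point is $-\varphi_{xt}\varphi_{xxx}>0$. □

The definition is unaffected if $\varphi_x$ is multiplied by a positive smooth function. In particular, we may replace $f$ by $t\log f$ and add any function of $t$.

**Problem 1.** How many creation points can a Gaussian mixture with $n$ means in $\mathbb R^d$ have?

For $d=1$, and hence for collinear means in any dimension, the answer is zero [DN, Proposition 2]. The monotonicity of the number of maxima on the line goes back to [S]. Creations do occur in the plane [LP], and their local theory is developed in [D] and [KF]. Duistermaat observed that already three Gaussians can acquire a new maximum [CW]; see [EFR] for higher dimensions and [B] for a recent account. By [EGP], a local maximum of a solution of the heat equation can follow any given path up to a small error, but that theorem does not bound the number of Gaussians needed. The estimates of [AEH] and [N] concern a single value of the variance.

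Distant copies of one example give linearly many creation points. We know of no published superlinear bound in a fixed dimension. We prove the following.

**Theorem 1.** *For every $d\ge2$ there is $c_d>0$ such that, for all sufficiently large $n$, some Gaussian mixture with $n$ means in $\mathbb R^d$ has at least $c_dn^d$ creation points.*

For comparison, the Voronoi diagram of the means, which governs the small variance limit, has only $O(n^{\lceil d/2\rceil})$ faces. We do not know whether $n^d$ is the true order in Problem 1.

The critical points produced in the proof of Theorem 1 are not maxima. Our second result shows that in the plane the same order is reached by creations of maxima, and that an exponentially small departure from the one-dimensional case is enough.

**Theorem 2.** *There is $c>0$ with the following property. For all sufficiently large $n$, one can move $n$ points of a line, equally spaced with gap $1/60$, by at most $e^{-cn}$ each, so that the resulting planar mixture satisfies:*

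1. *There are times $t_1<\dots<t_{2r}$, with $r\ge cn$, such that $f(\cdot,t_j)$ has exactly one critical point for odd $j$, and at least $cn$ non-degenerate local maxima for even $j$.*
2. *There are at least $cn^2$ creation points, at each of which a local maximum and a saddle are born.*

Both constructions use long rows of closely spaced means, along which the mixture is almost constant. Such rows were used in [KK] to produce many maxima on the line, and densities modulated by a sine wave were used for the same purpose in [PW]. The placement of the means in Proposition 1 below was suggested by the linked arcs of [EP].

## 2 Nearly collinear case

We begin with Theorem 2. The means will lie alternately on two very close parallel lines. The mixture then has a ridge, which bends towards the line where the means are denser. This bending adds a quadratic term to the height of the ridge. We use it to produce two waves with the same envelope and different speeds, which periodically cancel and reinforce each other.

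Write $g_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. For $\lambda\in\mathbb C$ and $\ell>0$, the Poisson summation formula gives

$$\ell\sum_{s\in s_0+\ell\mathbb Z}e^{\lambda s}g_t(x-s)=\sum_{k\in\mathbb Z}e^{-2\pi iks_0/\ell}\,e^{\lambda_kx+\lambda_k^2t/2},\qquad\lambda_k=\lambda+\frac{2\pi ik}{\ell}.\tag{1}$$

The term $k=0$ is the convolution of $g_t$ with $e^{\lambda s}$.

Throughout this section $n\to\infty$ and $T\le t\le 3T/2$, where

$$h=\frac1{60},\quad L=\frac{(n-1)h}2,\quad T=\frac L{400},\quad \eta=e^{-L},\quad\varepsilon=\eta^{12},\quad\delta=\frac{\eta^{26}}T.$$

Let $U(s)=\frac12e^s(\cos s+\sin s)$, so that $U'(s)=e^s\cos s$, and put

$$p_\pm(s)=\mp\varepsilon U(s)+\varepsilon^2U(s)U'(s)-\frac\delta8U(2s).$$

For $j\in\mathbb Z$ let $s_j=-L+(j-1)h$ and $\xi_j=s_j+p_\pm(s_j)$, where $\pm$ is the sign of $(-1)^j$. The means are

$$\mu_j=\big(\xi_j,(-1)^j\eta\big),\qquad j=1,\dots,n.$$

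On $[-2L,2L]$ we have $p_\pm=O(\eta^{10})$. Hence the corresponding $\xi_j$ increase with gaps at least $h/2$, and $|\mu_j-(s_j,0)|\le2\eta$.

Let $A_\pm(x,t)$ be the sum of $2h\,g_t(x-\xi_j)$ over all $1\le j\le n$ with $(-1)^j=\pm1$. Let $B_\pm$ be the same sum over the longer range $|s_j|\le2L$. Finally, set

$$u=e^x\cos(x+t),\qquad v=\tfrac14e^{2x}\cos(2x+4t).$$

**Lemma 2.** *For $|x|\le L+1$ we have $B_\pm=1\pm\varepsilon u+\delta v+O(\eta^{29})$ in the $C^3$ norm with respect to $(x,t)$.*

*Proof.* For $|s_j|\le2L$, Taylor's formula gives

$$g_t(x-\xi_j)=g_t(x-s_j)-p_\pm(s_j)g_t'(x-s_j)+\tfrac12\varepsilon^2U(s_j)^2g_t''(x-s_j)+O(\eta^{30})$$

in $C^3$. There are $O(L)$ such indices. We may extend the sum of the three explicit terms to all $j$ of the given parity. Indeed, for $|s|>2L$ we have $(x-s)^2/2t\ge60|s|$, while the coefficients are $O(e^{2|s|})$.

The coefficients are linear combinations of $e^{\lambda s}$ with $\lambda\in\{0,1\pm i,2,2\pm2i\}$, so we can apply (1) and its derivatives with $\ell=2h$. For $k\ne0$,

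$$\operatorname{Re}\lambda_k^2\le4-(60\pi|k|-2)^2\le-30000k^2.$$

The terms with $k\neq0$ therefore contribute $O(\eta^{35})$. The terms with $k=0$ add up to the convolution of $g_t$ with

$$1-p_\pm'+\tfrac12\varepsilon^2(U^2)''=1\pm\varepsilon e^s\cos s+\tfrac14\delta e^{2s}\cos2s.$$

This convolution is $1\pm\varepsilon u+\delta v$. □

Put $S=\frac12(A_++A_-)$, $D=\frac12(A_+-A_-)$, $\rho=D/S$ and $\kappa=\eta^2/t$.

**Lemma 3.** *For each $x$ the equation $f_y=0$ has exactly one solution $y=Y(x,t)$, and $f_{yy}<0$ there. The derivative $\varphi_x$ of the reduced function is a positive multiple of*

$$G=S_x+\theta D_x,\qquad\text{where}\quad\theta=\kappa\rho+\kappa^2\rho\,\Omega(\kappa,\rho).\tag2$$

*Here $\Omega$ is a smooth function, independent of $n$, defined for small $\kappa$ and $|\rho|\le1$.*

*Proof.* Up to a factor depending only on $t$,

$$f=e^{-y^2/2t}\big(S\cosh(\eta y/t)+D\sinh(\eta y/t)\big).$$

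Thus $(\log f)_{yy}\le-1/t+\eta^2/t^2<0$, which proves the first claim. With $\theta=\tanh(\eta Y/t)$, the value of $f_x$ at $y=Y$ is a positive multiple of $S_x+\theta D_x$. The equation $f_y=0$ becomes

$$\theta=\tanh\left(\kappa\,\frac{\rho+\theta}{1+\rho\theta}\right).$$

In particular $|\theta|\le\kappa$, and by the implicit function theorem $\theta$ is a smooth function of $(\kappa,\rho)$. The difference $\theta-\kappa\rho$ vanishes at $\rho=0$, and vanishes to second order at $\kappa=0$. This gives (2). □

The main term of $G$ will be

$$P=\delta v_x+\kappa\varepsilon^2uu_x=\frac{\eta^{26}e^{2x}}{2t}\,\Gamma_{t/T}(x,t),$$

where, for a parameter $b\in[1,3/2]$,

$$\Gamma_b(x,t)=1+\sqrt2\cos\left(2x+2t+\tfrac\pi4\right)+\sqrt2\,b\cos\left(2x+4t+\tfrac\pi4\right).$$

Adding the two cosines, we obtain

$$\Gamma_b=1+r_b(t)\cos\big(2x+\alpha_b(t)\big),\qquad r_b(t)=\sqrt2\,|1+be^{2it}|.\tag3$$

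The amplitude $r_b(t)$ is at least $2\sqrt2$ for $t\in\pi\mathbb Z$, and at most $\sqrt2/2$ for $t\in\frac\pi2+\pi\mathbb Z$.

**Lemma 4.** *For $|x|\le L/2$ we have $2t\eta^{-26}e^{-2x}G=\Gamma_{t/T}+o(1)$ in the $C^2$ norm.*

*Proof.* Every Gaussian in $B_\pm-A_\pm$ is centred at distance at least $L/2$ from $x$, and $L^2/8t\ge100L/3$. So Lemma 2 holds here for $A_\pm$ as well. Consequently $S=1+\delta v+O(\eta^{29})$, and both $D$ and $\rho$ equal $\varepsilon u+O(\eta^{29})$. Substitution into (2) gives

$$G=P+O(\eta^{29}+\eta^{28}e^{2x}),$$

with the same bound for two derivatives of the error. Multiplying by $2t\eta^{-26}e^{-2x}$ proves the lemma. □

To show that a critical point is unique, we also have to examine the ends of the rows.

**Lemma 5.** *If $t\in\frac\pi2+\pi\mathbb Z$, then $f(\cdot,t)$ has exactly one critical point.*

*Proof.* The equation $\nabla f=0$ expresses $z$ as a convex combination of the means, so it is enough to consider $x\in[\xi_1,\xi_n]$. We show that $G_x<0$ at every zero of $G$ in this interval. Then $G$ has at most one zero there, and the global maximum of $f$ provides one.

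By (3), we have $\frac14\le\Gamma_{t/T}\le2$ and $|\partial_x\Gamma_{t/T}|\le\sqrt2$. Hence

$$\frac{\eta^{26}e^{2x}}{8t}\le P\le\eta^{24},\qquad P_x\le8P.\tag4$$

Lemma 4 shows that $G>0$ for $|x|\le L/2$.

Now let $|x|\ge L/2$. Denote by $R_\pm$ the part of $B_\pm-A_\pm$ which comes from the end nearer to $x$. The other part is $O(\eta^{29})$ in $C^3$, as before. With $W=R_++R_-$ and $V=R_+-R_-$, Lemma 2 gives

$$S=1+\delta v-\tfrac12W+O(\eta^{29}),\qquad D=\varepsilon u-\tfrac12V+O(\eta^{29}).$$

The Gaussians in $R_\pm$ are all centred on the same side of $x$, at distances $\Delta\in[h/2,2L]$. For each of them,

$$\frac{|g_t'|}{g_t}=\frac\Delta t,\qquad\frac{g_t''}{|g_t'|}=\frac\Delta t-\frac1\Delta=O(1).\tag5$$

Therefore $W_x$ has the sign of $x$, and

$$|V|\le W=O(T|W_x|),\qquad|V_x|\le|W_x|,\qquad V_{xx}=O(|W_x|).$$

Comparing $S=h\sum_{j=1}^ng_t(x-\xi_j)$ with an integral gives $S\ge\frac14$. Also $S_x$ and $D_x$ are $O(1)$, so $\theta$ and $\theta_x$ are $O(\eta^2)$.

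It follows that $\rho-\varepsilon u=(D-\varepsilon uS)/S$ and its $x$-derivative are $O(T|W_x|+\eta^{29})$. By (2), the difference $\theta-\kappa\varepsilon u$ and its $x$-derivative are then $O(\eta^2|W_x|+\eta^{31}+\eta^{16}e^x)$. We conclude that $G=P-\frac12W_x+E$, where

$$|E|+|E_x|=O\big(\eta^2|W_x|+\eta^{29}+\eta^{28}e^{2x}\big)=o\big(|W_x|+P\big).$$

The last step uses (4) and $x\ge-L-1$.

For $x\le-L/2$ we have $W_x<0$, and so $G>0$.

Suppose that $x\ge L/2$ and $G=0$. Then $W_x=(2+o(1))P=O(\eta^{24})$. Keeping only one term of $W_x$, we see that each of the distances $\Delta$ satisfies $\Delta^2/2t\ge23L$. Hence $\Delta/t\ge110$, and (5) yields $W_{xx}\ge100W_x$. Finally,

$$G_x\le8P-50W_x+o(P)<0.\qquad\square$$

*Proof of Theorem 2.* If $t\in\pi\mathbb Z$, then $r_{t/T}(t)\ge2\sqrt2$. By (3) and Lemma 4, the function $G$ has at least $L/\pi-O(1)$ zeros with $G_x<0$. By Lemma 3, they give non-degenerate local maxima of $f$. These times alternate with those of Lemma 5, and $[T,3T/2]$ contains $T/2\pi-O(1)$ times of each kind. Since $L$ and $T$ are of order $n$, this proves the first assertion.

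For $b\in[1,3/2]$ there is a unique $t_b\in(\pi/2,\pi)$ with $r_b(t_b)=1$. It satisfies

$$\cos2t_b=-\frac{1+2b^2}{4b}\in\left[-\frac{11}{12},-\frac34\right],$$

so $r_b'(t_b)$ is positive and bounded away from zero. Choose $x_b\in[0,\pi]$ at which the cosine in (3) equals $-1$. At $(x_b,t_b)$, and at all its translates by $\pi\mathbb Z^2$,

$$\Gamma_b=\partial_x\Gamma_b=0,\qquad\partial_x^2\Gamma_b=4,\qquad\partial_t\Gamma_b=-r_b'(t_b)<0.$$

Take integers $k,l$ with $|k\pi|\le L/2-4$ and $T\le l\pi\le3T/2-4$, and put $b=l\pi/T$. On the disc of radius $1/10$ around $(x_b+k\pi,t_b+l\pi)$, the function in Lemma 4 differs from $\Gamma_b$ by $o(1)$ in $C^2$. By the implicit function theorem, applied uniformly in $b$, the disc contains a point with $G=G_x=0$ and $G_{xx}G_t<0$.

This is a creation point. Since $f_{yy}<0$, it produces a maximum and a saddle. The discs are disjoint, and their number is of order $LT$, that is, of order $n^2$. □

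## 3 General case

We now prove Theorem 1. From Section 2 we keep only $g_t$ and formula (1); the other letters are assigned anew. The plan is as follows.

1. Show that, at the cost of one dimension, a Gaussian mixture can imitate the product of two exponential sums. The number of means is the sum of the numbers of terms.
2. For the first factor, take a row of equally spaced Gaussians on the $x$-axis. It is flat except for a very shallow ripple with about $n$ periods.
3. Use the remaining $d-2$ variables to construct a second factor which tilts the $x$-axis, with a tilt that changes sign at about $n^{d-1}$ points.
4. Check that whenever the tilt passes through zero, every period of the ripple creates a pair of critical points.

By an *exponential sum* on $\mathbb R^m$ we mean a function

$$Z(w,t)=\sum_i\exp\left(\frac{\langle a_i,w\rangle-E_i}t\right)$$

given by a non-empty finite set of distinct pairs $(a_i,E_i)\in\mathbb R^m\times\mathbb R$.

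**Proposition 1.** *Let $Z_+$ and $Z_-$ be exponential sums on $\mathbb R^{d-1}$ with $n$ terms in total. If*

$$F=t\log Z_++t\log Z_--\tfrac12|w|^2$$

*has at least $J$ creation points, then so does some Gaussian mixture with $n$ means in $\mathbb R^d$.*

*Proof.* Let $H$ be large. To a term $(a_i,E_i)$ of $Z_\pm$ assign the mean

$$\mu_i=(\sqrt2\,a_i,\pm H_i),\qquad H_i=\sqrt{H^2+2E_i-2|a_i|^2}.$$

These means are distinct. At the point $z=(w/\sqrt2,\zeta/H)$ we have

$$-\frac{|z-\mu_i|^2}2=\langle a_i,w\rangle-E_i\pm\frac{H_i}H\zeta-\frac{|w|^2}4-\frac{\zeta^2}{2H^2}-\frac{H^2}2.$$

So, as $H\to\infty$, the function $t\log f+H^2/2$ converges on compact sets, with all derivatives, to

$$t\log\big(e^{\zeta/t}Z_++e^{-\zeta/t}Z_-\big)-\tfrac14|w|^2.$$

As a function of $\zeta$, this limit has a unique critical point. It is a non-degenerate minimum, with value $t\log2+F/2$. Every creation point of $F$ therefore gives a creation point of the limit. By Lemma 1, any $J$ of them persist for large $H$. □

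Next we construct the tilt. Put $k=d-2$, and let $u\in\mathbb R$ and $y\in\mathbb R^k$. When $k=0$, all conditions involving $y$ are void.

**Proposition 2.** *There is $C=C(k)$ such that for every large integer $q$ there exist an exponential sum $Z(u,y,t)$ with $(k+1)(q+1)+1$ terms, and $q^{k+1}$ points $(y_*,t_*)$, for which the function $M=t\log Z-\frac12|y|^2$ has the following properties.*

1. *The points $(y_*,t_*)$ are at mutual distances at least $e^{-Cq}$, and $0.905\le t_*\le1$.*
2. *At $(0,y_*,t_*)$ we have $M_y=0$ and $M_u=0$, and $M_{yy}$ is invertible.*
3. *The solution $Y(u,t)$ of $M_y=0$ through this point, and the function $m(u,t)=M(u,Y(u,t),t)$, are defined for $|u|,|t-t_*|\le e^{-Cq}$. In this square $M_{yy}$ remains invertible, the derivatives of $Y$ and $m$ of order at most three are bounded by $e^{Cq}$, and $|m_{ut}|\ge e^{-Cq}$.*

*Proof.* Let $r_l=1+l/(10q)$ for $l=1,\dots,q$, and define real numbers $c_j$ by

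$$P(\tau)=\prod_{l=1}^q(e^\tau-e^{r_l})=\sum_{j=0}^qc_je^{j\tau}.$$

We have $\sum|c_j|\le5^q$ and

$$|P'(r_l)|\ge\frac{(l-1)!\,(q-l)!}{(10q)^{q-1}}\ge(20e)^{-q}.$$

Thus, with $\Lambda=e^{10q}$ and $q$ large,

$$|P'(r_l)|\ge\Lambda^{-1},\qquad\sum_{j=0}^q(1+j+|c_j|)^3e^{2j}\le\Lambda.\tag6$$

For $0\le i\le k$ put $\nu_i=100^{i+1}$ and $\omega_i=\Lambda^{-\nu_i/t}$. Let $b_0=1$ and $b_{i+1}=\Lambda^{10\nu_i}$. With the conventions $y_0=1$ and $y_{k+1}=u$, define

$$Z=1+\sum_{i=0}^k\omega_i\sum_{j=0}^q\exp\left(\frac{jb_iy_i+c_jy_{i+1}}t\right).$$

This is an exponential sum with the required number of terms.

Set $u=0$, and replace $(t,y)$ by the coordinates $\tau_i=b_iy_i/t$, $0\le i\le k$. In particular $\tau_0=1/t$. We work in the cube $[\frac12,2]^{k+1}$, on which

$$\Lambda^{-2\nu_i}\le\omega_i\le\Lambda^{-\nu_i/2}.$$

By (6), $Z=1+o(1)$ in the $C^1$ norm on the cube. The $i$-th group of terms contributes $O(\Lambda b_i^2\omega_i)=o(1)$ to the first and second derivatives of $Z$ with respect to $y$. Hence

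$$M_{yy}=-I+o(1).\tag7$$

The equations $M_y=0$ and $M_u=0$ are equivalent to the vanishing of the functions $\Psi_i=ZM_{y_{i+1}}/\omega_i$ for $0\le i\le k$. We have $\Psi_k=P(\tau_k)$, and for $i<k$,

$$\Psi_i=\sum_jc_je^{j\tau_i+c_jy_{i+1}/t}+\frac{b_{i+1}\omega_{i+1}}{\omega_i}\sum_jj\,e^{j\tau_{i+1}+c_jy_{i+2}/t}-\frac{Zy_{i+1}}{\omega_i}.$$

Recall that $y_{i+1}/t=\tau_{i+1}/b_{i+1}$. In the $C^1$ norm on the cube, the first term differs from $P(\tau_i)$ by $O(\Lambda^{1-10\nu_i})$. The second term is $O(\Lambda^{2-38\nu_i})$, and the third is $O(\Lambda^{1-8\nu_i})$. Therefore

$$\Psi_i=P(\tau_i)+O(\Lambda^{-10})\quad\text{in }C^1,\qquad 0\le i\le k.$$

The unperturbed system $P(\tau_0)=\dots=P(\tau_k)=0$ has the $q^{k+1}$ solutions $(r_{l_0},\dots,r_{l_k})$. Let $Q$ be its diagonal Jacobian matrix at one of them. By (6), the map $\tau\mapsto\tau-Q^{-1}\Psi(\tau)$ is a contraction of the cube of radius $\Lambda^{-8}$ around that solution into itself. So $\Psi$ has a zero in this cube, at which $\|(\partial\Psi/\partial\tau)^{-1}\|\le2\Lambda$.

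These zeros are our points $(y_*,t_*)$. In the coordinates $\tau$ they are at least $1/(20q)$ apart, and $b_i\le e^{O(q)}$. Together with (7), this proves the first two properties.

Return to the coordinates $(y,t)$. At each of our points, the Jacobian determinant of $(M_y,M_u)$ with respect to $(y,t)$ has absolute value at least $e^{-O(q)}$. This determinant equals

$$\det M_{yy}\cdot\big(M_{ut}-M_{uy}M_{yy}^{-1}M_{yt}\big)=\det M_{yy}\cdot m_{ut}.$$

By (7), it follows that $|m_{ut}(0,t_*)|\ge e^{-O(q)}$.

All coefficients in the exponents of $Z$ are at most $e^{O(q)}$ in absolute value, and the terms of $Z$ are positive. So the derivatives of $M$ of order at most four are bounded by $e^{O(q)}$ on the ball of radius $1/4$ around $(0,y_*,t_*)$. By (7) and the implicit function theorem, $Y$ is defined on a square of side $e^{-O(q)}$, with $\|M_{yy}^{-1}\|\le2$. Differentiating $M_y=0$ gives the stated bounds on the derivatives of $Y$ and $m$. The lower bound for $|m_{ut}|$ then extends to a smaller square of side $e^{-O(q)}$. □

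*Proof of Theorem 1.* Let $q$ be large, and take $Z$ and $C$ from Proposition 2. Fix an integer $K\ge200C$, and put

$$N=Kq,\qquad\varepsilon=e^{-N/2},\qquad h^2=\frac{8\pi^2}{3N},\qquad X=\frac{2\pi x}h.$$

Note that $e^{Cq}\le\varepsilon^{-0.01}$. We only consider $|X|\le\pi N$ and $0.9\le t\le1.1$.

**Step 1.** Let

$$Z_+(x,t)=\sum_{|j|\le N}\exp\left(\frac{jhx-j^2h^2/2}t\right).$$

Up to an additive function of $t$, the expression $t\log Z_+-x^2/2$ equals

$$A=t\log\Big(h\sum_{|j|\le N}g_t(x-jh)\Big).$$

By (1), the corresponding sum over all $j\in\mathbb Z$ is $1+2\sum_{l\ge1}a^{l^2}\cos lX$, where

$$a=e^{-2\pi^2t/h^2}=\varepsilon^{3t/2},\qquad\varepsilon^{1.65}\le a\le\varepsilon^{1.35}.$$

The omitted Gaussians are centred at distance at least $Nh/2$ from $x$, and $N^2h^2/8t\ge2.9N$. They contribute $O(\varepsilon^5)$, together with three derivatives. Hence, in the $C^3$ norm with respect to $(X,t)$,

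$$A=2ta\cos X+O(\varepsilon^2).\tag8$$

**Step 2.** Let $w=(x,y)\in\mathbb R^{d-1}$ and $Z_-(w,t)=Z(\varepsilon X,y,t)$. Up to an additive function of $t$, the function $F$ of Proposition 1 is $A+M(\varepsilon X,y,t)$.

Fix one of the points $(y_*,t_*)$. On the rectangle $|X|\le\pi N$, $|t-t_*|\le\varepsilon^{1/4}$, the corresponding reduced function is

$$\varphi(X,t)=A+m(\varepsilon X,t).$$

We have $m_u(0,t_*)=0$. So (8) and Proposition 2 give

$$\varphi_X(X,t_*)=O(\varepsilon^{1.35}),\qquad|\varphi_{Xt}|\ge\varepsilon^{1.01}-O(N\varepsilon^{1.35})\ge\varepsilon^{1.02}.$$

In particular, $\varphi_{Xt}$ has constant sign on the rectangle. Since $1.02+0.25<1.35$, the equation $\varphi_X=0$ has exactly one solution $t=t(X)$ in the rectangle for every $|X|\le\pi N$. This solution depends continuously on $X$.

**Step 3.** The term $m(\varepsilon X,t)$ contributes $O(\varepsilon^{1.99})=o(a)$ to the second and third derivatives of $\varphi$ with respect to $X$. Therefore

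$$\varphi_{XX}=-2ta\big(\cos X+o(1)\big),\qquad\varphi_{XXX}=2ta\big(\sin X+o(1)\big).$$

The interval $[-\pi N,\pi N]$ contains $2N$ odd multiples of $\pi/2$. Within distance $\pi/4$ of each of them, $\varphi_{XX}$ changes sign along the curve $t=t(X)$, and so has a zero on it. The signs of $\varphi_{XXX}$ at these $2N$ zeros alternate, whereas the sign of $\varphi_{Xt}$ is constant. Thus $N$ of them are creation points of $F$.

**Step 4.** The coordinates $(y,t)$ of these creation points lie within $O(\varepsilon^{0.24})$ of $(y_*,t_*)$. Different points $(y_*,t_*)$ are at least $\varepsilon^{0.01}$ apart, so they give different creation points. Altogether, $F$ has at least

$$Nq^{k+1}=Kq^d$$

creation points.

The sums $Z_+$ and $Z_-$ have $2N+2+(d-1)(q+1)\le C'q$ terms in total, where $C'$ depends only on $d$. Given a large $n$, take $q=\lfloor n/C'\rfloor$ and apply Proposition 1. If the resulting mixture has fewer than $n$ means, add the missing ones far away. By Lemma 1 the creation points persist, and there are at least $c_dn^d$ of them. □
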